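# Minimax dual control of Lipschitz systems with finite ambiguity: solvability and optimal gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic output feedback for globally Lipschitz discrete-time systems with additive disturbances, when the measurements determine the state up to $M$ alternatives. We prove that a finite $\ell_2$-gain is achievable if, and only if, the system is stabilizable and detectable at the origin, both in an $\ell_2$ sense. The sensor need not be continuous. It may be noisy, provided the alternatives are accurate to within a multiple of the noise level.

We then determine the price of ambiguity. Over systems of order $n$ that satisfy these hypotheses with a fixed, sufficiently large constant, the logarithm of the worst optimal gain is of order $\min\{M,e^{\Theta(n)}\log M\}$. If the sensor is Lipschitz with additive noise, one measurement leaves $M$ alternatives, and the input can translate the state in a bounded number of steps, the logarithm is $O(\log^2M)$ in every dimension.

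## 1 Introduction

We consider the system

$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t,v_t), \tag{1}$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, disturbances $w_t\in\mathbb R^n$ and $v_t\in\mathbb R^q$, and outputs in an arbitrary set. The sensor is *noise-free* if $h$ does not depend on $v$. A policy is a sequence of deterministic maps $u_t=\mu_t(y_0,\dots,y_t)$. It has *gain* $\gamma$ with *bias* $\beta$ if

$$\sum_{t=0}^N(|x_t|^2+|u_t|^2)\le\gamma^2\sum_{t=0}^N(|w_t|^2+|v_t|^2)+\beta(x_0) \tag{2}$$

for all horizons, initial states and disturbances. The optimal gain $\gamma_\star$ is the infimum of $\gamma$ over all policies and real-valued biases.

Kjellqvist [1] singled out the noise-free sensors whose fibres $h^{-1}\{y\}$ have at most $M$ points. For these, $M$ numbers and the current output form an information state, and the minimax value is finite exactly when a value iteration stays bounded. He established boundedness for an integrator observed through $|x|$. This leaves two questions about the class: which of its members admit a finite gain, and how does that gain depend on $M$?

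Three features make the questions difficult.

1. *The state may never be identified.* No observability is assumed beyond the list of alternatives.
2. *Errors compound.* While the controller acts on a wrong alternative, the state and the effect of the disturbances can grow exponentially.
3. *Stabilizability and detectability are not enough in general.* They fail to give a finite gain even for a scalar linear plant and a smooth sensor with finite fibres of unbounded size (Proposition 9).

We answer the first question for globally Lipschitz dynamics, and the second in the worst case, up to constants in the exponents. The following special case needs no further definitions.

**Proposition 1.** *Let $f$ be globally Lipschitz with $f(0,0)=0$. Let the sensor be noise-free with at most $M$ points in each fibre, and suppose there is a constant $L$ such that $|x|\le L|x'|$ whenever $h(x)=h(x')$. Then output feedback achieves a finite gain if, and only if, state feedback does.*

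### 1.1 Related work

**Minimax control.** Information states for worst-case output feedback were developed in [2, 3]. Finite-dimensional ones are known for finite sets of linear models [4, 5] and for finite-to-one sensors [1]. These works characterize the optimal controller and certify a gain through Bellman inequalities, which must be solved for the system at hand. Rantzer [6] solves such an inequality explicitly for an uncertain input matrix and a measured state.

**Output feedback with poor observability.** The closest qualitative result we know is Sontag's separation principle for analytic systems without disturbances [7]. Controllers that alternate between observation and stabilization appear in [8, 9], and unobservable targets are studied in [10]. Nešić and Sontag [11] stabilize controllable and observable single-input single-output linear plants from the magnitude of the output, robustly to observation noise. To our knowledge, no earlier work gives a finite-gain criterion for general finite-to-one sensors, or the dependence of the gain on $M$.

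**Tools.** Discarding a hypothesis when its controller fails is the basic device of switching and unfalsified control [12, 13]. We combine it with norm estimators [14], the zooming idea of quantized control [15], and the halving principle of online learning [16]. The sensors in Section 4 are the regular mappings of David and Semmes [17].

### 1.2 Contributions

Theorem 2 gives a necessary and sufficient condition for a finite gain, for globally Lipschitz dynamics with bounded ambiguity. It allows sensor noise, which [1] excludes. Theorem 3 shows that, with the other constants fixed, the worst-case gain is exponential in $M$ in high dimension and polynomial in $M$ in fixed dimension. The degree of the polynomial is exponential in $n$. Theorem 4 gives a dimension-free quasi-polynomial bound when the sensor is regular and the input can translate the state.

### 1.3 Notation

Norms are Euclidean, balls are closed, and $\log$ is the natural logarithm. Throughout, $L\ge2$ and $\lambda=1-L^{-2}$. Unless stated otherwise, $C$ denotes a constant that depends only on $L$ and may change from line to line. The same holds for the constants in $O(\cdot)$.

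## 2 Minimax dual control with finite ambiguity

### 2.1 Problem formulation

**Assumption 1.** $f(0,0)=0$ and $|f(x,u)-f(x',u')|\le L(|x-x'|+|u-u'|)$.

**Assumption 2.** There is an integer $0\le\tau\le L$ with the following property. For every $r>0$ and all outputs $y_0,\dots,y_\tau$, the states $x_\tau$ compatible with these outputs, zero input and disturbances $|w_t|,|v_t|\le r$ can be covered by $M$ balls of radius $Lr$.

**Example 1.** For a noise-free sensor and $\tau=0$, Assumption 2 says that every fibre has at most $M$ points, which is the assumption of [1]. It also holds for $y=h(x+v)$ with any such $h$.

**Example 2.** Take an observable linear plant with $p$ noisy outputs, of which only the magnitudes are measured. Each sign pattern over $n$ steps gives one ball. So Assumption 2 holds with $\tau=n-1$, $M=2^{pn}$ and a suitable $L$.

We measure the size of an output by its smallest explanation,

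$$\rho(y)=\inf\{(|x|^2+|v|^2)^{1/2}:h(x,v)=y\}.$$

In particular, $\rho(y_t)\le|x_t|+|v_t|$. The criterion consists of two conditions.

**(S) Stabilizability.** From every $x_0$, some input gives a disturbance-free trajectory with $\sum_{t\ge0}(|x_t|^2+|u_t|^2)\le L^2|x_0|^2$.

**(D) Detectability at the origin.** For all $T$ and all sequences $(x_t,v_t)_{t=0}^T$, with $y_t=h(x_t,v_t)$,

$$\sum_{t=0}^T|x_t|^2\le L^2\Big(|x_0|^2+\sum_{t=0}^{T-1}|x_{t+1}-f(x_t,0)|^2+\sum_{t=0}^T\big(|v_t|^2+\rho(y_t)^2\big)\Big).$$

Condition (S) does not involve the sensor, and (D) involves only the unforced plant. Condition (D) does not ask that two nonzero states be distinguishable. All four hypotheses remain true when $L$ is increased.

**Theorem 2 (Solvability).** *Under Assumptions 1 and 2, $\gamma_\star<\infty$ if, and only if, (S) and (D) hold for some $L$.*

For the noise-free sensors of Example 1 and Lipschitz dynamics, this says exactly when the value iteration of [1], with stage cost $|x|^2+|u|^2-\gamma^2|w|^2$, is bounded for some $\gamma$. Proposition 1 follows because (D) holds both for its sensor and for state feedback.

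Let $\Gamma_L(n,M)$ be the supremum of $\gamma_\star$ over the systems of order $n$ that satisfy Assumptions 1 and 2, (S) and (D) with constant $L$.

**Theorem 3 (Price of ambiguity).** *For every $L\ge51$ there are constants $C$ and $b$ such that, for all $n\ge1$ and $M\ge2$,*

$$\tfrac1{32}\min\{M,2^n\log M\}\le\log\Gamma_L(n,M)\le C\min\{M,b^n\log M\}.$$

*The upper bound holds for every $L\ge2$, with bias $\gamma^2|x_0|^2$. The lower bound holds already for the plant $x_{t+1}=50x_t+u_t+w_t$ and a noise-free polynomial sensor.*

Call the plant *shiftable* if there is an integer $N_0\le L$ with the following property. For every $z\in\mathbb R^n$, some input of length $N_0$ with $|u_t|\le L|z|$ takes every $x$ to $\Phi(x)+z$ in the absence of disturbances. Here $\Phi$ is the $N_0$-fold iterate of $f(\cdot,0)$. Plants with $f(x,u)=f_0(x)+u$ are shiftable. So are linear plants whose $N_0$-step controllability matrix has a right inverse of norm at most $L$.

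**Theorem 4 (Regular sensors).** *Let Assumption 1 and (D) hold, and let Assumption 2 hold with $\tau=0$ and $M\ge2$. Suppose that the plant is shiftable and that $y=h_0(x)+v$, where $h_0$ is $L$-Lipschitz. Then $\log\gamma_\star\le C\log^2M$, with $C$ independent of all dimensions.*

### 2.2 Necessity

We first reduce the bias to a standard form.

**Lemma 5.** *Under Assumption 1, if some policy has gain $\gamma$, then for every $\epsilon>0$ some policy has gain $\gamma$ with bias $2\gamma^2|x_0|^2+\epsilon$.*

*Proof.* Run the given policy from $x_0=0$ and put

$$J_T=\sum_{t<T}\big(|x_t|^2+|u_t|^2-\gamma^2|w_t|^2-\gamma^2|v_t|^2\big).$$

The supremum of $J_T$ over $T$ and all disturbances is finite. Choose a history that comes within $\delta$ of it, and continue with zero disturbances. Then $J_T$ is nondecreasing and bounded, so $|f(x_k,u_k)|\le\delta$ at some later time $k$.

Freeze $y_0,\dots,y_k$ and regard the rest of the policy as a new policy. Any initial state $x$ for it is produced by a disturbance with $|w_k|\le|x|+\delta$. No continuation increases $J$ by more than $\delta$. The new policy therefore has gain $\gamma$ with bias $\delta+\gamma^2(|x|+\delta)^2$. Take $\delta$ small. ∎

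*Proof of necessity in Theorem 2.* Let $\gamma\ge1$ be achievable. Constants in this proof may depend on $\gamma$. For $x_0\ne0$, Lemma 5 with $\epsilon=\gamma^2|x_0|^2$ gives (S) with constant $\sqrt3\gamma$. For $x_0=0$, use zero input.

To prove (D), fix $(x_t,v_t)_{t=0}^N$ with outputs $y_t$, and put $e_t=|x_{t+1}-f(x_t,0)|$. Let $u_t$ be the inputs that the policy of Lemma 5 assigns to these outputs. Choose $(x'_t,v'_t)$ with the same outputs and $|x'_t|^2+|v'_t|^2\le\rho(y_t)^2+\epsilon$. Since $w$ can produce any next state, both sequences are closed-loop trajectories.

Apply (2) to the primed trajectory with horizon $t$ and last disturbance $w'_t=0$. The earlier disturbances satisfy $|w'_i|\le|x'_{i+1}|+L|x'_i|+L|u_i|$, so

$$\sum_{i\le t}|u_i|^2\le C\Big(P+\sum_{i<t}|u_i|^2\Big),\qquad P=(N+2)\epsilon+\sum_{i=0}^N\rho(y_i)^2 .$$

By induction, $\sum_{i\le N}|u_i|^2\le C_NP$. Now apply (2) to the unprimed trajectory, where $|w_i|\le e_i+L|u_i|$, and let $\epsilon\to0$. After enlarging $C_N$, which we take nondecreasing in $N$, we obtain

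$$\sum_{t=0}^N|x_t|^2\le2\gamma^2|x_0|^2+C_N\Big(\sum_{t<N}e_t^2+\sum_{t\le N}\big(|v_t|^2+\rho(y_t)^2\big)\Big). \tag{3}$$

The coefficient of $|x_0|^2$ does not depend on $N$. Fix $N\ge4\gamma^2$ and consider a sequence on $[0,T]$. Put $t_0=0$. While $t_j+N\le T$, let $t_{j+1}$ minimize $|x_t|$ over $t_j<t\le t_j+N$. The windows $[t_j,\min(t_j+N,T)]$ cover $[0,T]$, and each time lies in at most $N+1$ of them.

Let $E_j$ be the bracket in (3) for window $j$, and let $E$ be the bracket for $[0,T]$. By (3), $|x_{t_{j+1}}|^2\le\frac12|x_{t_j}|^2+C_NE_j$. Hence

$$\sum_j|x_{t_j}|^2\le2|x_0|^2+2C_N(N+1)E.$$

Summing (3) over the windows gives (D). ∎

### 2.3 A scale estimator

Define nonnegative sequences by

$$s_{t+1}^2=\lambda\big(s_t^2+|u_t|^2+\rho(y_t)^2\big),\qquad \nu_{t+1}^2=\lambda\big(\nu_t^2+|w_t|^2+|v_t|^2\big),$$

with $s_0=0$ and $\nu_0=|x_0|$. The controller knows $s_t$ but not $\nu_t$. Since $\lambda\ge3/4$, we have $|u_t|\le2s_{t+1}$ and $|w_t|,|v_t|\le2\nu_{t+1}$.

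**Lemma 6.** *Let Assumption 1 hold.*

*(a) Under (S), every $c\in\mathbb R^n$ starts a disturbance-free trajectory $(\xi_t,u_t)$ with $|\xi_t|^2+|u_t|^2\le L^2\lambda^t|c|^2$.*

*(b) Under (D), every trajectory of (1) satisfies $|x_t|\le K(s_t+\nu_t)$, where $K=4L^3$.*

*Proof.* (a) Let $V(c)\le L^2|c|^2$ be the infimal cost in (S). It is attained, by coordinatewise compactness of a minimizing sequence and Fatou's lemma. Along an optimal trajectory, $V(\xi_{t+1})\le V(\xi_t)-|\xi_t|^2\le\lambda V(\xi_t)$.

(b) The case $t=0$ is clear. Fix $T$ and put

$$q_t=|u_t|^2+|w_t|^2+|v_t|^2+\rho(y_t)^2,\qquad W_j=\sum_{t=j}^T|x_t|^2,\qquad Q_j=\sum_{t=j}^Tq_t.$$

Since $|x_{t+1}-f(x_t,0)|\le L|u_t|+|w_t|$, condition (D) gives $W_j\le L^2(|x_j|^2+2L^2Q_j)$. Thus $W_{j+1}\le\lambda W_j+2L^2Q_j$ for $j<T$. Iterating and exchanging the sums,

$$|x_T|^2=W_T\le5L^4\Big(\lambda^T|x_0|^2+\sum_{t\le T}\lambda^{T-t}q_t\Big)\le7L^4(s_{T+1}^2+\nu_{T+1}^2).$$

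Finally, use $|x_{T+1}|\le L|x_T|+L|u_T|+|w_T|$. ∎

The next lemma reduces both upper bounds to the design of one *experiment*, by which we mean a causal feedback rule of finite duration.

**Lemma 7.** *Let Assumption 1 and (D) hold, and let $T,H\ge1$ and $0<\eta\le1$. Suppose that for every $\sigma>0$ there is an experiment of at most $T$ steps with the following property. If it starts with $s=\sigma$, and $\nu_t\le\eta\sigma$ from its start to its end, then $s_t\le H\sigma$ throughout and $s\le\sigma/2$ at the end. Then some policy has gain $\gamma\le C\sqrt T H^2/\eta$ with bias $\gamma^2|x_0|^2$.*

*Proof.* Run the experiments back to back, each with $\sigma$ equal to the current $s$, and call each run an epoch. Interrupt an epoch as soon as $s_t>H\sigma$. If the experiment proposes no input, or one larger than $2H\sigma$, apply zero and interrupt after that step. If $\sigma=0$, the epoch is one step with zero input.

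Fix a horizon and set all later disturbances to zero. Let $\sigma_j$ be the starting scale of epoch $j$, and let $\bar\nu_j$ be the maximum of $\nu_t$ over the epoch, endpoints included. By the interruption rules and Lemma 6(b),

$$s_t\le C(H\sigma_j+\bar\nu_j) \tag{4}$$

throughout epoch $j$.

Suppose that $\sigma_j>0$ and $\bar\nu_j\le\eta\sigma_j$. Then no interruption occurs, since otherwise continuing the experiment with zero disturbances would contradict its property. Hence $\sigma_{j+1}\le\sigma_j/2$. In every other case $\sigma_j\le\bar\nu_j/\eta$, and we use (4). So in all cases

$$\sigma_{j+1}\le\tfrac12\sigma_j+CH\bar\nu_j/\eta,\qquad\sigma_0=0.$$

It follows that $\sum_j\sigma_j^2\le CH^2\eta^{-2}\sum_j\bar\nu_j^2$. By (4), $\sum_ts_t^2\le CTH^4\eta^{-2}\sum_t\nu_t^2$. Also,

$$\sum_t\nu_t^2\le L^2\Big(|x_0|^2+\sum_t(|w_t|^2+|v_t|^2)\Big).$$

The bounds $|u_t|\le2s_{t+1}$ and $|x_t|\le K(s_t+\nu_t)$ complete the proof. ∎

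### 2.4 Testing hypotheses

To *test* a point $c$ is to apply the first $N$ inputs given by Lemma 6(a). The test *passes* if it reduces the scale $s$ to at most half of its starting value. Otherwise it *fails*.

**Lemma 8.** *Under Assumption 1 and (S), there are $N$ and $\theta\in(0,1]$, depending only on $L$, with the following property. A test that starts at state $x$ and scale $s$ passes whenever $|c|\le3Ks$, $|x-c|\le2\theta s$, and $|w_t|,|v_t|\le\theta s$ during the test.*

*Proof.* Count time from the start of the test. Assumption 1 gives $|x_t-\xi_t|\le2(2L)^t\theta s$. Hence $\rho(y_t)\le|\xi_t|+2(2L)^N\theta s$ for $t<N$. By Lemma 6(a),

$$s_N^2\le\big[\lambda^N(1+18L^2K^2N)+8N(2L)^{2N}\theta^2\big]s^2 .$$

Choose $N$ and then $\theta$ so that the bracket is at most $1/4$. ∎

*Proof of sufficiency in Theorem 2 and of the upper bound in Theorem 3.* We may assume $M\ge2$. Put

$$b=1+12K/\theta,\qquad g=2+2K+3KL\lambda^{-N/2},\qquad F=\lceil\min\{M,b^n\log M\}\rceil,$$

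$$J=F+1+\lceil(\tau+NF)\log_2g\rceil,\qquad T=\tau+NJ,\qquad \eta=\tfrac12\theta\lambda^{T/2}(2L)^{-T-1}.$$

Given $\sigma$, let $r=2\eta\sigma$. The experiment is as follows.

1. Apply zero input for $\tau$ steps, and list the centres of the $M$ balls in Assumption 2. From then on, move each listed point by the disturbance-free dynamics under the applied inputs.
2. Repeat the following $J$ times, with $s$ the current scale.
   - Delete the listed points of norm greater than $3Ks$.
   - Choose a listed point $c$ that has the most listed points within distance $\theta s$, and mark those points.
   - Test $c$. If the test fails, delete the marked points.

Suppose that $\nu_t\le\eta\sigma$ throughout. Then $|w_t|,|v_t|\le r$. Since $s_t\ge\lambda^{T/2}\sigma$, we have $(2L)^{T+1}r\le\theta s_t$. In particular $\nu_t\le s_t$, and so $|x_t|\le2Ks_t$.

One listed point starts within $Lr$ of the state. Its error remains at most $(2L)^{T+1}r\le\theta s_t$, so its norm never exceeds $3Ks_t$. If it is marked, then $|x-c|\le2\theta s$ and the test passes by Lemma 8. Thus this point is never deleted.

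The ball of radius $3Ks$ can be covered by $b^n$ balls of radius $\theta s/2$. Each failure therefore deletes at least one point, and at least a fraction $b^{-n}$ of the list. Since the list never becomes empty, there are at most $F$ failures.

At every step, $|u_t|\le3KL\lambda^{-N/2}s_t$ and $\rho(y_t)\le(2K+1)s_t$. Hence $s_{t+1}\le gs_t$, and the final scale is at most

$$g^{\tau+NF}2^{-(J-F)}\sigma\le\sigma/2 .$$

Lemma 7 applies with $H=g^T$. Since $T\le CF$, it gives $\log\gamma\le CF$. ∎

## 3 Lower bounds

*Proof of the lower bound in Theorem 3.* Take $f(x,u)=50x+u$. Assumption 1 and (S) hold with $L=51$. Our sensor will have fibres of at most $M$ points, with norms in each fibre differing by a factor of at most 20. This gives Assumption 2 and (D).

For any sensor, $|u_0|^2+|50x_0+u_0|^2\ge1250|x_0|^2$, so Lemma 5 gives $\gamma_\star\ge25$.

Choose integers $2\le d\le3^n$ and $k\ge1$ with $d^k\le M$, and put $T=k(d-1)$. We will find a sensor with $\gamma_\star\ge2^{T/7}$. For $T\le7$ the identity will do. For $T>7$ we show that $\gamma_\star\ge\gamma_0:=2^{T-6}$.

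*The sensor.* Let $\eta=10^{-3}T^{-1/2}$. Call a tuple of at most $M$ points *admissible* if their norms lie in $[1/8,2\gamma_0]$ and differ by a factor of at most 18. By compactness, there are finitely many tuples $P_1,P_2,\dots$ such that every admissible tuple is within $\eta$, point by point, of one of them.

We may choose the $P_i$ so that all their points are distinct and the norms in each tuple differ by a factor of at most 20. Let $G(x)=\prod_p|x-p|^2$, the product over all these points, and let $\chi$ be a polynomial equal to $i$ on $P_i$. The fibres of

$$h(x)=\big(G(x),\,G(x)x,\,\chi(x)\big)$$

are the sets $P_i$ and singletons.

*The hypotheses.* A volume comparison gives points $c_1,\dots,c_d$ in the unit ball at mutual distances at least $1/3$. Consider the $d^k$ points

$$\vartheta=\sum_{j=0}^{k-1}25^{-j}c_{i_j},\qquad i_j\in\{1,\dots,d\}.$$

Suppose that $\gamma_\star<\gamma_0$, and take the policy of Lemma 5 with gain below $\gamma_0$ and $\epsilon=\gamma_0^2$. For each hypothesis let $p_0(\vartheta)=\vartheta$ and $p_{t+1}(\vartheta)=50p_t(\vartheta)+u_t$.

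We construct one output sequence and a shrinking set of surviving hypotheses. Each survivor will have a closed-loop trajectory that produces these outputs and stays within $\eta$ of $p_t(\vartheta)$. Its disturbances then satisfy $|w_t|\le51\eta$.

Suppose this has been done before time $t<T$. Extend the trajectory of a survivor by $x_t=p_t(\vartheta)$. Then (2) gives

$$|p_t(\vartheta)|^2\le\gamma_0^2\big[2(25/24+\eta)^2+T(51\eta)^2+1\big]<4\gamma_0^2. \tag{5}$$

*The discarding rule.* Let $j=\lfloor t/(d-1)\rfloor$ and $R_t=50^t25^{-j}\ge2^t$. Among the survivors, the digits before $i_j$ are fixed, $i_j$ takes at least two values, and the later digits are free. The points $p_t(\vartheta)$ form one cluster of radius $R_t/24$ for each value of $i_j$. The cluster centres are at least $R_t/3$ apart.

Discard the cluster whose centre is nearest to the origin. The other centres have norm at least $R_t/6$. So the remaining points have norm at least $R_t/8$, and their diameter is at most $25R_t/12$.

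Together with (5), this shows that they form an admissible tuple. Move the surviving states onto the corresponding $P_i$, so that they all produce the same $y_t$. After $d-1$ such steps a single value of $i_j$ remains, and the construction passes to the next digit.

At $t=T-1$, a survivor has $|p_t|\ge2^{T-4}>2\gamma_0$. This contradicts (5).

*The parameters.* If $M\le3^n$, take $d=M$ and $k=1$. Otherwise take $d=3^n$ and $k=\lfloor\log M/(n\log3)\rfloor$. Since $3^n-1\ge n2^n$, both choices give $T\ge\frac13\min\{M,2^n\log M\}$. Finally, $(\log2)/21>1/32$. ∎

The same construction shows that Theorem 2 needs a uniform bound on the fibres.

**Proposition 9.** *For the scalar plant $x_{t+1}=50x_t+u_t+w_t$ there is a smooth noise-free sensor with finite fibres such that (S) and (D) hold but $\gamma_\star=\infty$.*

*Proof.* Carry out the construction with $d=3$ and $M=3^k$ for every $k\ge4$. The plant is linear, so each construction can be rescaled. Place them in disjoint annuli that tend to infinity. The union of all the tuples is then closed and discrete.

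Define $h$ as before, with a smooth $G$ that vanishes exactly on this union and a smooth $\chi$ that labels the tuples. Then $\gamma_\star\ge2^{2k-6}$ for every $k$. ∎

The sensor in Theorem 3 is tailored to the plant. The next example uses the ordinary magnitude sensor instead.

**Proposition 10.** *Let $y=(|x^1|,\dots,|x^n|)+v$, so that $M=2^n$. There is a plant that satisfies Assumptions 1 and 2, (S) and (D) with $L=8$ and has $\log_2\gamma_\star\ge e^{n/8}-3/2$.*

*Proof.* Let $f(x,u)=\min\{2|x|,4|x-u|\}\,x/|x|$, with $f(0,u)=0$. The scalar factor is 4-Lipschitz and at most $2|x|$, so Assumption 1 holds with $L=8$. The input $u=x$ gives (S). Assumption 2 holds with one ball for each sign pattern. Condition (D) follows from $|x|\le\sqrt2\rho(y)+|v|$.

By Hoeffding's inequality, a fraction at most $e^{-n/8}$ of the sign vectors lies within Hamming distance $n/4$ of a given one. A greedy choice therefore gives $d\ge e^{n/8}$ unit vectors in $\{\pm n^{-1/2}\}^n$ at mutual distances at least 1.

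Take these as possible initial states, with zero disturbances. They give the same output. At each step, at most one surviving hypothesis satisfies $|x-u|<|x|/2$, and all the others are doubled. Some hypothesis thus reaches norm $2^{d-1}$. Lemma 5 gives $4^{d-1}\le2\gamma_\star^2$. ∎

The plant in Theorem 3 is shiftable, and the sensor in Proposition 10 is Lipschitz with additive noise. So neither hypothesis can be dropped from Theorem 4.

## 4 Regular sensors

We now prove Theorem 4. For $y=h_0(x)+v$ and $\tau=0$, Assumption 2 reads as follows.

**(R)** The preimage under $h_0$ of a ball of radius $r$ can be covered by $M$ balls of radius $Lr$.

The main observation is that such a sensor can resist all translations at only $O(\log M)$ scales. We use the edge-isoperimetric inequality for the hypercube [18]: a subgraph with $V$ vertices has at most $\frac12V\log_2V$ edges.

**Lemma 11.** *Assume (R), and let $k=\lceil4\log_2(M+1)\rceil$. Given $\delta>0$ and $\Lambda\ge1$, put $A(\delta)=4LM\delta(4\Lambda)^k$. Let $B\ge A(\delta)$ and $Z=8k(k+1)M^2B$. There is a number $a$, with $4LM\delta\le a\le A(\delta)/\Lambda$, that has the following property.*

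*Take any nonempty family of at most $M^2$ pairs $(p,p')$ with $|p|,|p'|\le B$ and $a\le|p-p'|\le\Lambda a$. Then some $z$ with $|z|\le Z$ gives $|h_0(p+z)-h_0(p'+z)|>\delta$ for more than half of the pairs.*

*Proof.* Write $x\sim x'$ if $|h_0(x)-h_0(x')|\le\delta$. Suppose that the property fails for each of the numbers $a_j=4LM\delta(4\Lambda)^{j-1}$, $j=1,\dots,k$. Fix a violating family for each $j$.

List the vectors $p$ and $p'-p$ from all these families. There are at most $2kM^2$ of them, each of norm at most $B$. Let $\zeta$ be their linear combination with independent coefficients, uniform on $\{1,\dots,4(k+1)\}$. Then $|\zeta|\le Z$. Translating $\zeta$ by a listed vector changes its law by at most $1/(4(k+1))$ in total variation.

Family $j$ contains a pair $(p,p+d_j)$ such that $\zeta+p\sim\zeta+p+d_j$ with probability at least $1/2$. Consider the cube with vertices

$$\zeta+\sum_{j=1}^k\omega_jd_j,\qquad\omega\in\{0,1\}^k,$$

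and retain the edges whose endpoints are related by $\sim$. Each edge differs from one of the chosen pairs by at most $k$ listed translations. It is therefore retained with probability at least $1/4$.

For some $\zeta$, at least a quarter of the edges are retained. Some connected component then has $V$ vertices and at least $kV/8$ edges. By edge-isoperimetry, $V\ge2^{k/4}\ge M+1$.

Choose a connected set of $M+1$ vertices. Their outputs lie in a ball of radius $M\delta$. By (R), two of the vertices are within $2LM\delta$ of each other. But $\sum_{i<j}|d_i|\le a_j/3$ and $|d_j|\ge a_j$. So distinct vertices are at least $2a_1/3>2LM\delta$ apart, a contradiction. ∎

We apply the lemma at two scales. At the small scale it prevents each hypothesis from spreading. At the large scale it prevents different hypotheses from drifting apart. The controller can then eliminate hypotheses one at a time without exponential growth.

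*Proof of Theorem 4.* We construct an experiment for Lemma 7. The hypotheses are invariant under rescaling, so take $\sigma=1$.

Enlarge $L$ so that $\Phi$ is $L$-Lipschitz and the effect of $N_0$ consecutive disturbances is at most $L$ times the largest of them. Sampled every $N_0$ steps, the system becomes

$$x_{j+1}=\Phi(x_j)+z_j+\tilde w_j,\qquad y_j=h_0(x_j)+v_j,$$

where we choose $z_j$. When $\nu_t\le\eta$, we have $|x_0|\le2K$ and $|\tilde w_j|,|v_j|\le r:=2L\eta$. Call a trajectory *consistent* if it satisfies these bounds and matches the data so far.

Put

$$\ell=\lfloor2\log_2M\rfloor+1,\qquad P=2\ell+1,\qquad E=(2L)^{\ell+1},\qquad\Lambda=4(2L)^{2P},$$

$$\delta_1=4LEr,\qquad\delta_2=2K,\qquad A_i=A(\delta_i),\qquad B=2LA_2,\qquad\Delta=12L^3MA_1.$$

We will fix $r$ last, small enough that $\delta_1\le\delta_2$. Let $a^{(i)}$ be the number given by Lemma 11 for $\delta_i$. The experiment repeats a cycle of $P$ sampled steps: a round of type 1, a round of type 2, and a decision step.

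*A round of type $i$.* Write $a=a^{(i)}$ and $\delta=\delta_i$. Use the current output and (R) to list $M$ centres that cover the consistent states to within $Lr$. Move the centres by the disturbance-free dynamics. Initially every pair of centres is *live*. In each of the next $\ell$ steps, do the following.

1. Let $c$ be the image under $\Phi$ of some consistent state.
2. Drop each live pair unless its two images under $\Phi$ lie within $B$ of $c$ and their distance lies in $[a,\Lambda a]$.
3. Apply Lemma 11 to the images of the live pairs, translated by $-c$, to obtain $z$. If no pair is live, take $z=0$.
4. Use $z_j=z-c$, and drop the pairs whose outputs now differ by more than $\delta$.

Since $M^2<2^\ell$, no pair is live at the end of the round.

*Claim.* The consistent states always have diameter at most $A_2$. Moreover, two consistent trajectories that start within $2a^{(i)}$ of each other remain within $A_i$.

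We first show that two consistent trajectories cannot have their distance in $[2a,\Lambda a/2]$ after each of the $\ell$ steps of a round, provided the diameter bound holds during that round. Each trajectory stays within $Er$ of a centre. The images of these two centres lie within $L(Er+A_2)\le B$ of $c$. Their distance would lie in $[a,\Lambda a]$, because $2Er\le a$. Their outputs differ by at most $2LEr+2r\le\delta$. This pair would never be dropped, which is impossible.

Now let two consistent trajectories start within $2a$, and let $D_j$ be their distance. Since $D_{j+1}\le LD_j+2r$, we have

$$\max\{D_{j+1},2a\}\le2L\max\{D_j,2a\}.$$

Suppose that $D_j$ first exceeds $\Lambda a/2=2a(2L)^{2P}$ at time $j$. Then $j>2P$, and the distance lies in $[2a,\Lambda a/2]$ at the preceding $2P$ times. These times include all $\ell$ steps of a round of type $i$. This is impossible if the diameter bound holds before time $j$.

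All consistent trajectories start within $4K\le2a^{(2)}$ of each other. The case $i=2$ therefore proves the diameter bound by induction on $j$. The case $i=1$ follows, and the claim is proved.

Use $y_0$ and (R) to divide the consistent trajectories into at most $M$ groups, each of initial diameter at most $2Lr\le2a^{(1)}$. By the claim, every group keeps diameter at most $A_1$.

*The decision step.* Let $X$ be the image under $\Phi$ of the consistent states. If $\operatorname{diam}X\le\Delta$, apply $z_j=-c$ for some $c\in X$ and leave the cycle. The state then has norm at most $\Delta+r$.

Otherwise choose $p,p'\in X$ with $|p-p'|>\Delta$. They come from different groups. Among the points $i(p'-p)$, $i=0,\dots,M$, two consecutive ones have outputs more than $\Delta/(2LM)=6L^2A_1$ apart. If not, (R) would place two of these $M+1$ points within $\Delta$ of each other.

Choose $z_j$ to move $p$ and $p'$ to those consecutive points. Every continuation of the group of $p$ gives an output within

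$$L(LA_1+r)+r\le3L^2A_1$$

of $h_0(p+z_j)$, and likewise for $p'$. The next measurement therefore eliminates one of the two groups. Hence the experiment leaves the cycle after at most $M$ repetitions.

*The final stage.* Up to this point all states and inputs, including those between samples, are bounded by $CZ$. So $s_t\le H:=CZ$. The number $H$ does not depend on $r$, and $\log H=O(\log^2M)$.

Finish with $n_0=O(\log H)$ steps of zero input, where $\lambda^{n_0}H^2\le1/8$. At the end,

$$s^2\le\tfrac18+4n_0(2L)^{2n_0}(\Delta+r)^2 .$$

Since $\Delta\le r\exp(C\log^2M)$, a choice $r=\exp(-C\log^2M)$ makes the last term at most $1/8$. It also keeps $s_t\le H$ during this stage.

The experiment lasts at most $T=N_0MP+n_0$ steps. Lemma 7 now gives $\log\gamma_\star\le C\log^2M$. ∎

## 5 Conclusion

For globally Lipschitz systems with additive disturbances and bounded ambiguity, the existence of a finite-gain dual controller reduces to two separate conditions: stabilizability of the plant and detectability of the origin. With the constants fixed, the worst-case gain is exponential in the number of alternatives until that number is exponential in the dimension. Beyond that range it is polynomial. A regular sensor and a shiftable plant together remove the exponential regime.

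The controllers establish growth rates, and we make no claim about their computational cost or the size of their constants. Theorem 3 does not determine the base of the exponential in $n$. We do not know whether $\log^2M$ in Theorem 4 can be replaced by $\log M$.
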